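\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\IRS}{\mathrm{IRS}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{The optimal range of the central limit theorem for the local Hurst index of multifractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multifractional Brownian motion is observed at $n$ equidistant times. Its Hurst function is $\eta$-H\"older and bounded by $H_+<1$. We prove that the critical exponent for estimating this function at a point is
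$r=\min\{\eta/(2\eta+1),\,2(\eta-H_+)_+\}$.
A weighted increment ratio statistic is asymptotically normal at every rate $n^{\beta}$ with $0<\beta<r$, and no estimator attains uniformly a rate with $\beta>r$. This answers a question of Mies and Wilkens. The lower bound comes from a coupling, accurate to any polynomial order, of two processes with random Hurst functions.
\end{abstract}

\section*{Introduction}

Our purpose is to find the polynomial rates at which the local Hurst index of a multifractional Brownian motion (mBm) can be estimated with a central limit theorem (CLT).

This process was introduced in \cite{PLV,BJR}. It is obtained from fractional Brownian motion (fBm) by letting the Hurst index be a function $H$ of time. Suppose that $H$ has H\"older order $\eta$ and that the path is observed at the times $k/n$. The increment ratio statistic (IRS) of \cite{STV,BS11} is a fast and scale-free way to estimate $H$. Bertrand, Fhima and Guillin \cite[Theorem 2]{BFG} compute it on a window of radius $n^{-\gamma}$ and freeze $H$ on that window. They state a CLT at the rate $n^{(1-\gamma)/2}$ when $\gamma(1+\eta)>1$. For second order differences, Bardet and Surgailis \cite[Proposition 3]{BS13} prove this CLT when
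\begin{equation}\label{eq:BS}
\gamma>\max\Big\{\frac1{1+2(\eta\wedge2)},\ 1-4\big((\eta\wedge2)-\sup H\big)\Big\},
\end{equation}
a condition which they believe to be optimal, or nearly so, for their estimators.

For smooth Hurst functions, Shen and Hsing \cite{SH} obtain the minimax rate $(n\log^2n)^{-\eta/(2\eta+1)}$. For rough ones, the second term in \eqref{eq:BS} gives a smaller exponent. Mies and Wilkens \cite{MW} show that this loss does not occur for a different process, the It\^o-mBm. They ask in \cite[Section 4]{MW} whether, for the classical mBm, the loss is intrinsic or can be removed by a better estimator.

We prove that it is intrinsic, and we find the exact exponent for all values of the parameters. On the positive side, we remove the cap $\eta\wedge2$ from \eqref{eq:BS} and allow any filter. Our main result is the converse: no estimator, of whatever form, has a better exponent. When the roughness term is the active one, each estimator already fails for one fixed Hurst function.

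The closest precedent is variance estimation in a regression with a rough mean, solved by moment matching by Wang, Brown, Cai and Levine \cite{WBCL}. There the nuisance is added to independent noise. Here it is multiplied by a rough process which is correlated with the whole observed path. We handle this dependence with an iterative coupling.

Section~\ref{sec1} defines the model and the statistic. Section~\ref{sec2} recalls the wavelet series of mBm and describes the error made by freezing. The results are stated in Section~\ref{sec3} and illustrated in Section~\ref{sec4}. Section~\ref{sec5} contains the proofs.

\section{Background on mBm and on the increment ratio statistic}\label{sec1}

\subsection{Definition of the model}

Let $W$ be a complex Gaussian white noise with Hermitian symmetry. Fix a known $C^\infty$ function $\sigma:(0,1)\to\mathbb C\setminus\{0\}$, and set $\sigma(z,\xi)=\sigma(z)$ for $\xi>0$ and $\sigma(z,\xi)=\overline{\sigma(z)}$ for $\xi<0$. Define
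\begin{equation}\label{eq:field}
B(t,z)=\int_\R\frac{e^{\mathrm it\xi}-1}{|\xi|^{z+1/2}}\,\sigma(z,\xi)\,dW(\xi),\qquad X(t)=B(t,H(t)).
\end{equation}
Each $B(\cdot,z)$ is a multiple of an fBm of index $z$, and $X$ is the mBm. The choice $\sigma=1$ gives the process of \cite{BFG}. Other choices give the normalized process of \cite{BS13} and the moving average process of \cite{PLV,MW}; see \cite{ST}.

Put $t_k=k/n$. We call these points the grid, and we write $\PP^n_H$ for the law of $(X(t_k))_{1\le k\le n}$. For $\eta>0$ and $m=\lceil\eta\rceil-1$, let $\|f\|_\eta$ be the sum of $\|f\|_\infty,\dots,\|f^{(m)}\|_\infty$ and of the H\"older constant of order $\eta-m$ of $f^{(m)}$. We fix $0<H_-<H_+<1$ and $C_0\ge1$, and consider
\[
\cH=\{H:[0,1]\to[H_-,H_+]\ :\ \|H\|_\eta\le C_0\}.
\]

\subsection{Definition of the weighted statistic}

A filter of order $p\ge1$ is a vector $a=(a_0,\dots,a_L)$ such that $\sum_l a_ll^q$ vanishes for $0\le q<p$ and not for $q=p$. Put
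\[
\Delta_aX(t_k)=\sum_{l=0}^La_lX(t_{k+l}),\qquad \psi(x,y)=\frac{|x+y|}{|x|+|y|},\qquad\psi(0,0)=1.
\]
Let $K$ be Lipschitz on $[-1,1]$ and zero outside, with $\int K=1$ and $\int u^qK(u)\,du=0$ for all integers $1\le q<\eta$. For $t^*\in(0,1)$ and $\gamma\in(0,1)$, set $K_k=K(n^\gamma(t_k-t^*))$ and
\[
\IRS_n(t^*)=\frac{\sum_kK_k\,\psi\big(\Delta_aX(t_k),\Delta_aX(t_{k+1})\big)}{\sum_kK_k}.
\]
If $\eta\le2$ we may take $K=1/2$, which gives the unweighted statistic of \cite{BFG,BS13}. Weights of higher order were used for other Hurst estimators in \cite{SH,MW}.

For an fBm of index $z$, the sequence $\psi(\Delta_aX(t_k),\Delta_aX(t_{k+1}))$, $k\in\ZZ$, is stationary and its law does not depend on $n$. We denote its mean by $\Lambda_a(z)$ and the sum of its autocovariances by $\Sigma_a^2(z)$. For $a=(1,-2,1)$, formulas (2.5) and (2.6) of \cite{BS13} give $\Lambda_a=\Lambda_0\circ\rho$, where
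\[
\Lambda_0(x)=\frac{\arccos(-x)}\pi+\frac1\pi\sqrt{\frac{1+x}{1-x}}\log\frac2{1+x},\qquad
\rho(z)=-2+\frac98\cdot\frac{1-9^{z-1}}{1-4^{z-1}}.
\]
We have $\pi\Lambda_0'(x)=(1-x)^{-1}(1-x^2)^{-1/2}\log\frac2{1+x}>0$. Also $\rho'>0$, because $x/(e^x-1)$ has a negative derivative. Hence $\Lambda_a'>0$, and for this filter we define
\[
\widehat H_n(t^*)=\Lambda_a^{-1}\big(\IRS_n(t^*)\big),
\]
with $\Lambda_a^{-1}$ extended by $0$ and $1$ on the two sides of its domain.

\section{From mBm to fBm by freezing, and what is left over}\label{sec2}

\subsection*{The wavelet series}

Expanding \eqref{eq:field} in a Lemari\'e--Meyer basis, as in \cite{MST,AT}, gives
\begin{equation}\label{eq:wav}
B(t,z)=\sum_{i=(j,k)\in\ZZ^2}w_i\big(e_i(t,z)-e_i(0,z)\big),\qquad e_{j,k}(t,z)=2^{-jz}\Psi(2^jt-k,z).
\end{equation}
The $w_i$ are independent standard normal variables, and $\widehat\Psi(\xi,z)$ is a constant multiple of $\sigma(z,\xi)|\xi|^{-z-1/2}\widehat\varphi(\xi)$. Here $\varphi$ is the mother wavelet, so $\widehat\varphi$ is smooth and supported in $\{2\pi/3\le|\xi|\le8\pi/3\}$. Thus all derivatives of $\Psi$ decrease rapidly in the first variable. Uniformly in $z\in[H_-,H_+]$,
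\begin{equation}\label{eq:W1}
\begin{aligned}
\sum_k|\partial_z^qe_{j,k}(t,z)|&\le C(1+|j|)^q\,2^{-jz},\\
\sum_k|\partial_z^qe_{j,k}(t,z)-\partial_z^qe_{j,k}(s,z)|&\le C(1+|j|)^q\,2^{-jz}\min(1,2^j|t-s|).
\end{aligned}
\end{equation}
In particular $B(t,\cdot)$ is smooth and, for $s,t\in[0,1]$,
\begin{equation}\label{eq:incr}
\|\partial_z^qB(t,z)-\partial_z^qB(s,z)\|_{L^2(\Omega)}\le C|t-s|^z\big(1+|\log|t-s||\big)^q.
\end{equation}

We shall also use that, for some $c_0>0$ and all $x\in\R$, $z\in[H_-,H_+]$,
\begin{equation}\label{eq:W2}
\text{there is }k\in\ZZ\text{ with }|x-k|\le C\text{ and }|\Psi(x-k,z)|\ge c_0.
\end{equation}
By periodicity and compactness, it suffices to see that the numbers $\Psi(x-k,z)$ do not all vanish. If they did, Poisson's formula would give $\sum_l\widehat\Psi(\xi+2\pi l,z)e^{2\pi\mathrm ilx}=0$ for all $\xi$. At $\xi=2\pi/3$ only the term $l=-1$ can be nonzero. It is indeed nonzero, because $\sum_l|\widehat\varphi(\xi+2\pi l)|^2$ is a positive constant.

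\subsection*{The freezing error}

This paragraph is only a guide to the proofs. Near $t^*$, with $z_0=H(t^*)$,
\[
X(t)\approx B(t,z_0)+\big(H(t)-z_0\big)\,\partial_zB(t,z_0).
\]
The increments of the first term have size $n^{-z_0}$, and those of the second can have size $n^{-\eta}$. Fast oscillations of $H$ therefore act as a noise of relative variance $n^{-2(\eta-z_0)}$. Such a noise might conceal a change of $H(t^*)$ of about the same size. However, its amplitude follows the rough function $\partial_zB(\cdot,z_0)$, and an estimator could try to recognize it from this modulation. The difficulty is to imitate the modulation with a random $H$ that is independent of $B$.

\section{Main results}\label{sec3}

Put
\[
r(\eta,z)=\min\Big\{\frac{\eta}{2\eta+1},\ 2(\eta-z)_+\Big\}.
\]

\begin{theo}[Central limit theorem]\label{th1}
Let $H\in\cH$, let $t_1^*,\dots,t_l^*$ be distinct points of $(0,1)$, and let $H^*=\max_iH(t_i^*)$. Assume that $H^*<p-1/4$ and $0<(1-\gamma)/2<r(\eta,H^*)$. The last condition is equivalent to
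\[
\max\Big\{\frac1{1+2\eta},\ 1-4(\eta-H^*)\Big\}<\gamma<1.
\]
Then the variables $n^{(1-\gamma)/2}\big(\IRS_n(t_i^*)-\Lambda_a(H(t_i^*))\big)$ converge jointly in law to independent centered normal variables with variances $\Sigma_a^2(H(t_i^*))\int K^2$. For $a=(1,-2,1)$ the same holds for $n^{(1-\gamma)/2}\big(\widehat H_n(t_i^*)-H(t_i^*)\big)$, with the variances divided by $\Lambda_a'(H(t_i^*))^2$.
\end{theo}

\begin{theo}[Optimality among all estimators]\label{th2}
Let $\eta>0$, $t^*\in(0,1)$ and $r=r(\eta,H_+)$. Below, $T_n$ denotes any measurable function of $(X(t_k))_{1\le k\le n}$.
\begin{itemize}
\item[i)] With $a=(1,-2,1)$ and $\gamma=1/(2\eta+1)$,
\[
\sup_{H\in\cH}\E\big|\widehat H_n(t^*)-H(t^*)\big|^2=O(n^{-2r}).
\]
\item[ii)] For every $\beta>r$,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{H\in\cH}\ \PP_H^n\big(|T_n-H(t^*)|>n^{-\beta}\big)\ge\tfrac12 .
\]
\item[iii)] For every $\beta>2(\eta-H_+)_+$ and every sequence $(T_n)$, there is one function $H\in\cH$ such that $\PP_H^n(|T_n-H(t^*)|>n^{-\beta})>1/3$ for infinitely many $n$.
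\end{itemize}
\end{theo}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item The minimax root mean square error is thus $n^{-r+o(1)}$. The usual exponent $\eta/(2\eta+1)$ is attainable if and only if $H_+\le\eta(4\eta+1)/(4\eta+2)$. If $\eta\le H_+$, no polynomial rate is attainable.
\item For $\eta\le2$, $K=1/2$ and $a=(1,-2,1)$, Theorem~\ref{th1} is essentially due to \cite{BS13}. Theorem~\ref{th2} shows that, for $\eta\le2$, the threshold \eqref{eq:BS} cannot be lowered by any change of estimator.
\item The condition $\gamma(1+\eta)>1$ of \cite[Theorem 2]{BFG}, in the version of October 2010, is not sufficient, even when $\sup H<\eta$. It holds for $\eta=0.8$ and $\gamma=0.6$, and would give the rate $n^{0.2}$. For $H_+=0.79$, part iii) excludes every exponent above $0.02$. The reason is that the freezing error must be compared with increments of size $n^{-H(t^*)}$.
\item We do not determine the factor $n^{o(1)}$. In particular, we do not decide whether a uniformly consistent estimator exists when $\eta\le H_+$.
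\end{enumerate}

\section{Numerical values of the exponents}\label{sec4}

The table is computed from the formulas above and involves no simulation. The fourth column of values shows that the loss can occur even when $H$ is continuously differentiable.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$(\eta,H_+)$ & $(0.4,0.5)$ & $(0.55,0.5)$ & $(0.8,0.5)$ & $(1.05,0.95)$ & $(4,0.5)$\\
\hline
Exponent from \eqref{eq:BS} & none & 0.100 & 0.308 & 0.200 & 0.400\\
$\eta/(2\eta+1)$ & 0.222 & 0.262 & 0.308 & 0.339 & 0.444\\
Optimal exponent $r$ & 0 & 0.100 & 0.308 & 0.200 & 0.444\\
\hline
\end{tabular}
\end{center}

\section{Proofs of the main results}\label{sec5}

The first two subsections prove the positive results, and the last three prove the lower bounds.

\subsection{Proof of the freezing estimate}

Write $H_k=H(t_k)$ and
\[
Y_k=n^{H_k}\big(\Delta_aX(t_k),\Delta_aX(t_{k+1})\big),\qquad
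Y_k(z)=n^{z}\big(\Delta_aB(t_k,z),\Delta_aB(t_{k+1},z)\big).
\]
A change of variable in \eqref{eq:field} shows that $\cov(Y_k(z),Y_m(z'))$ is a matrix $\Gamma(k-m;z,z')$ which does not depend on $n$. It is smooth in $(z,z')$, and $\Gamma(0;z,z)$ is positive definite. Moreover,
\begin{equation}\label{eq:Gamma}
|\Gamma(k-m;z,z')|\le C(1+|k-m|)^{z+z'-2p}.
\end{equation}
Indeed, for $|k-m|\ge2L+4$, level $j$ of \eqref{eq:wav} contributes at most
\[
C(n2^{-j})^{z+z'}\min(1,2^j/n)^{2p}(1+2^j|t_k-t_m|)^{-2p},
\]
and we sum over $j$. The next lemma is close to \cite[Propositions 1 and 2]{BS13}.

\begin{lemm}\label{lem:freeze}
Let $\bar H<\min(\eta,p-1/4)$ and $\bar r=r(\eta,\bar H)$. Uniformly over $H\in\cH$ and over indices with $H_k,H_m\le\bar H$,
\[
\cov(Y_k,Y_m)=\Gamma(k-m;H_k,H_m)+O(n^{-\bar r}).
\]
\end{lemm}

\begin{proof}
Let $\eta_1=\eta\wedge1$ and $D_k=\partial_zB(t_k,H_k)$. Note that $H_k<\eta_1$ and $\bar r<\eta_1$. Taylor's formula and \eqref{eq:incr} give, for $0\le l\le L+1$,
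\[
X(t_{k+l})=B(t_{k+l},H_k)+(H_{k+l}-H_k)D_k+O_{L^2}(n^{-\eta_1-H_k}\log n).
\]
Hence $Y_k=Y_k(H_k)+c_kD_k+O_{L^2}(n^{-\bar r})$, where $c_k=n^{H_k}(\Delta_aH(t_k),\Delta_aH(t_{k+1}))$. Since $\eta-\bar H\ge\bar r/2$ and $p-\bar H>1/4>\bar r/2$, we have
\[
|c_k|\le Cn^{H_k-(\eta\wedge p)}\le Cn^{-\bar r/2}.
\]
It remains to bound the cross terms. The Cauchy--Schwarz inequality on each level of \eqref{eq:wav} gives
\begin{align*}
|\cov(Y_k(H_k),D_m)|&\le Cn^{H_k}\sum_j(1+|j|)2^{-j(H_k+H_m)}\min(1,2^j/n)^p\min(1,2^j)\\
&\le C(n^{-H_m}+n^{H_k-p})\log^2n .
\end{align*}
Multiplied by $|c_m|$, this is at most $C(n^{-(\eta\wedge p)}+n^{\bar H-p-\bar r/2})\log^2n=O(n^{-\bar r})$.
\end{proof}

\subsection{Proof of the CLT and of the risk bound}

Put $h=n^{-\gamma}$ and $N=nh$. For Theorem~\ref{th1}, take $\bar H>H^*$ so close to $H^*$ that Lemma~\ref{lem:freeze} applies and $\sqrt N\,n^{-\bar r}\to0$. Then $H\le\bar H$ on the windows for large $n$. Theorem~\ref{th2} i) is trivial if $\eta\le H_+$. Otherwise we take $\bar H=H_+$.

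\medskip\noindent\emph{Bias.}
The mean of the bounded function $\psi$ under a nondegenerate Gaussian law is a smooth function of the covariance. So $\Lambda_a$ is smooth and $\E\psi(Y_k)=\Lambda_a(H_k)+O(n^{-\bar r})$. Expand $\Lambda_a\circ H$ at $t^*$. The Riemann sums of $u^qK(u)$ have error $O(1/N)$, and therefore
\begin{equation}\label{eq:bias}
\E\,\IRS_n(t^*)=\Lambda_a(H(t^*))+O(h^\eta+n^{-\bar r}).
\end{equation}

\noindent\emph{Variance.}
Since $\psi$ is even, its Wiener chaos expansion has the form
\[
\psi(Y_k)-\E\psi(Y_k)=\sum_{q\ge2}I_q(f_{k,q}),
\]
where $f_{k,q}$ lies in the $q$-th tensor power of the plane spanned by $Y_k$. Let $\rho_{km}\le1$ be the largest correlation between a linear form in $Y_k$ and one in $Y_m$. Then
\begin{equation}\label{eq:chaos}
|\E I_q(f_{k,q})I_q(f_{m,q})|\le\rho_{km}^2\,\|I_q(f_{k,q})\|_{L^2}\|I_q(f_{m,q})\|_{L^2}.
\end{equation}
By Lemma~\ref{lem:freeze} and \eqref{eq:Gamma},
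\begin{equation}\label{eq:rho}
\rho_{km}\le C(1+|k-m|)^{2\bar H-2p}+Cn^{-\bar r},\qquad\text{with }2\bar H-2p<-\tfrac12 .
\end{equation}
Thus $\var\IRS_n(t^*)\le C(N^{-1}+n^{-2\bar r})$. For $a=(1,-2,1)$ we have $|\Lambda_a^{-1}(y)-z|\le C|y-\Lambda_a(z)|$ for all $y\in\R$ and $z\in[H_-,H_+]$. Together with \eqref{eq:bias}, this proves Theorem~\ref{th2} i).

\medskip\noindent\emph{Normality.}
Under the assumptions of Theorem~\ref{th1} the bias is $o(N^{-1/2})$. A linear combination of the centered statistics, multiplied by $\sqrt N$, can be written
\[
\sum_{q\ge2}I_q(F_q),\qquad F_q=N^{-1/2}\sum_kb_kf_{k,q},
\]
with $O(N)$ bounded weights $b_k$. By \cite[Theorem 6.3.1]{NP}, it converges in law to $\mathcal N(0,\sum_qs_q^2)$ provided that:
\begin{itemize}
\item[(a)] $q!\|F_q\|^2\to s_q^2$ for each $q$;
\item[(b)] $\sum_{q>Q}q!\|F_q\|^2\to0$ as $Q\to\infty$, uniformly in $n$;
\item[(c)] the contractions $F_q\otimes_sF_q$ tend to $0$ for $1\le s<q$.
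\end{itemize}

By \eqref{eq:rho}, the sums over the windows satisfy $\max_k\sum_m\rho_{km}^2=O(1)$ and $\max_k\sum_m\rho_{km}=o(\sqrt N)$. When $A$ ranges over a compact set of invertible matrices, the functions $\psi(A\,\cdot)$ form a compact subset of $L^2$ of the standard Gaussian measure. Their Hermite tails are thus uniformly small, and (b) follows from \eqref{eq:chaos}.

For (a), the expectation in \eqref{eq:chaos} is a continuous function of the covariance of $(Y_k,Y_m)$. At a fixed lag in the $i$-th window, it therefore converges uniformly to its value for the fBm of index $H(t_i^*)$. By \eqref{eq:rho}, the lags larger than $l_0$ contribute a quantity which tends to $0$ as $n\to\infty$ and then $l_0\to\infty$. These lags include all pairs taken from different windows. This gives (a), with the announced variances and zero covariances.

For (c), expand each $f_{k,q}$ in an orthonormal basis of its plane. With $\boldsymbol\rho=(\rho_{km})$, we get
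\[
\|F_q\otimes_sF_q\|^2\le\frac{C_q}{N^2}\sum_{k,m,k',m'}\rho_{km}\rho_{k'm'}\rho_{kk'}\rho_{mm'}
\le\frac{C_q}{N^2}\|\boldsymbol\rho\|_{\rm op}^2\|\boldsymbol\rho\|_{\rm HS}^2=o(1).
\]
The Cram\'er--Wold device and the delta method complete the proof of Theorem~\ref{th1}. \qed

\subsection{Proof of a coupling lemma}\label{sec:coupling}

This subsection does not involve mBm. All objects depend on $n$. We write $A\lesssim A'$ when $|A|\le n^{o(1)}A'$, uniformly in all other indices. Let $\mu=n^{-c}$ with $c>0$ fixed, and let $1\le\lambda\lesssim1$.

Consider a finite rooted tree. Let $T$ be the set of its vertices other than the root, equipped with a metric $\dist$. Write $s\preceq t$ if $s$ lies on the path from the root to $t$. We attach variables to the vertices. A family of variables is \emph{sparse} if the number attached along any path from the root is $\lesssim1$. We are given a sparse family made of:
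\begin{itemize}
\item variables $\zeta=(\zeta_l)$ at the root, one of which is called $\kappa$;
\item pairs $(x_i,u_i)$, $i\in I$, each pair being attached to one vertex of $T$.
\end{itemize}
We shall add auxiliary variables $\omega=(\omega_j)$, at any vertices. Put
\[
v_i=x_i+\mu\kappa u_i .
\]

Let $\cP_t$ be the algebra of real polynomials in the variables attached to the vertices $s\preceq t$. Let $|P|_1$ be the sum of the absolute values of the coefficients of $P$. A \emph{field} is a family $P=(P_t)_{t\in T}$ with $P_t\in\cP_t$. Its norm is
\[
\|P\|=\max_t|P_t|_1+\max_{s\ne t}\frac{|P_t-P_s|_1}{\dist(s,t)}.
\]
A field is \emph{tame} if its degree is bounded independently of $n$ and $\|P\|\lesssim1$. A family of polynomials is tame if the degrees are bounded and the norms $|\cdot|_1$ are $\lesssim1$. We write $O_*(\mu^k)$ for $\mu^k$ times a tame field. A polynomial or a field is \emph{visible} if it involves only $x$ and $\omega$.

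We use three elementary rules.
\begin{itemize}
\item[(R1)] The sum and the product of two tame fields are tame.
\item[(R2)] Consider a linear map on polynomials, the same for all $t$, which preserves each $\cP_t$. If it sends the monomials of any bounded degree to a tame family, then it sends tame fields to tame fields. To see this, apply it to $P_t$ and to $P_t-P_s$.
\item[(R3)] Replace each variable $\nu$ by $\nu+\mu\Pi_\nu$, where $(\Pi_\nu)$ is tame and $\Pi_\nu\in\cP_s$ if $\nu$ is attached to $s$. Then a tame field $P$ becomes $P+\mu\sum_\nu\Pi_\nu\partial_\nu P+O_*(\mu^2)$, and the sum is a tame field. This follows from (R2) by expanding each monomial.
\end{itemize}

\begin{lemm}\label{lem:coupling}
For $\theta\in\{0,1\}$ let $N^\theta(Z)=\sum_{q=0}^{q_0}N^{\theta,q}Z^q$, where $q_0$ is fixed and the $N^{\theta,q}=O_*(\mu^2)$ are fields in $(\zeta,x,u)$. Fix an integer $M\ge2$. There exist a sparse family $\omega$, tame visible fields $Z^0,Z^1,R$, and measurable maps $y^\theta=y^\theta(\zeta,x,u,\omega)$ with values in the same space as $\omega$, such that the following holds whenever all entries of $(\zeta,x)$ lie in $[-\lambda,\lambda]$.
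\begin{itemize}
\item[(a)] If $(u,\omega)$ is standard Gaussian, the total variation distance between the law of $y^\theta$ and the standard Gaussian law is $\lesssim\mu$.
\item[(b)] If all entries of $(u,\omega)$ lie in $[-\lambda,\lambda]$, then for all $t$ and $\theta$,
\[
Z_t^\theta(v,\omega)+N_t^\theta\big(Z_t^\theta(v,\omega)\big)-R_t(x,y^\theta)\lesssim\mu^M .
\]
\end{itemize}
Moreover, $Z_t^0=Z_t^1=0$ at every $t$ where $N_t^{0,0}=N_t^{1,0}=0$.
\end{lemm}

The point is that $R$ does not depend on $\theta$. At each step of the proof, we hide the current error in a new and slightly larger noise, and this creates only smaller or simpler errors. The scheme is in the spirit of Nash's iteration \cite{Nash}. It also uses the classical fact that a vector field with zero Gaussian divergence generates a flow preserving the Gaussian measure (compare \cite{Cru}).

\begin{proof}
\emph{Step 1: words, heads and tails.}
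A \emph{word} is an element of some $\cP_t$ which is the product of a monomial in $(\zeta,x,\omega)$ and of monic Hermite polynomials $\mathrm{He}_{q_i}(u_i)$ in distinct variables $u_i$. The words in $\cP_t$ form a basis of $\cP_t$. In bounded degree, the change of basis from monomials to words and its inverse have bounded $\ell^1$ norms.

The variables of a word lie on one path. If the word is not visible, let $s$ be the deepest vertex carrying one of its variables $\zeta_l$ or $u_i$. Its \emph{head} is the product of its factors at vertices $\preceq s$, and we say that this head is located at $s$. Its \emph{tail} is the product of the other factors. Thus the tail is a visible monomial whose variables lie strictly below $s$.

\medskip\noindent\emph{Step 2: the induction hypothesis.}
A \emph{state of order $(k,\ell)$} consists of a sparse family $\omega$, tame visible fields $Z^0,Z^1,R$, and maps $(u^\theta,y^\theta)$ of $(\zeta,x,u,\omega)$, with three properties.
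\begin{itemize}
\item[(S1)] Property (a) holds for the whole vector $(u^\theta,y^\theta)$.
\item[(S2)] When all variables lie in $[-\lambda,\lambda]$, the entries of $(u^\theta,y^\theta)$ differ by $\lesssim\mu^M$ from polynomials
\[
\hat u_i^\theta=u_i+\mu\Pi_i^\theta,\qquad \hat y_j^\theta=\omega_j+\mu m_j^\theta+\mu^2\widetilde\Pi_j^\theta .
\]
Here $\Pi_i^\theta,m_j^\theta,\widetilde\Pi_j^\theta$ form tame families and belong to $\cP_s$, where $s$ is the vertex of $u_i$ or of $\omega_j$. Each $m_j^\theta$ is either $0$ or a head located at the vertex of $\omega_j$.
\item[(S3)] The error field satisfies
\[
E^\theta:=Z^\theta(v,\omega)+N^\theta\big(Z^\theta(v,\omega)\big)-R(x,\hat y^\theta)=\mu^kA^\theta+O_*(\mu^{k+1}),
\]
where $A^\theta$ is tame and its nonvisible words have tails of degree at most $\ell$. For $\ell=-1$ we require $A^\theta=0$.
\end{itemize}

Start with no auxiliary variable, $Z^\theta=R=0$, $u^\theta=u$ and $A^\theta=\mu^{-2}N^{\theta,0}$. This is a state of order $(2,\ell)$ with $\ell$ independent of $n$. Likewise, a state of order $(k,-1)$ is a state of order $(k+1,\ell')$, with $A^\theta=\mu^{-k-1}E^\theta$ and $\ell'$ independent of $n$. A state with $k=M$ gives (a) and (b). It therefore suffices to pass from order $(k,\ell)$ to order $(k,\ell-1)$ when $k\ge2$ and $\ell\ge0$. The total number of these steps does not depend on $n$.

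\medskip\noindent\emph{Step 3: new variables and new fields.}
Group the words of $A^\theta$ according to their heads:
\[
A^\theta=A^\theta_{\rm vis}+\sum_{m\in\mathcal M^\theta}m\,A_m^\theta .
\]
Here $A^\theta_{\rm vis}$ is visible, $\mathcal M^\theta$ is the set of heads that occur, and $A_m^\theta$ is a combination of tails. For each $\theta$ and each $m\in\mathcal M^\theta$, attach a new variable $\omega_{\theta,m}$ to the vertex where $m$ is located. The heads located on the path to $t$ are words of bounded degree in $\cP_t$, so their number is $\lesssim1$. Hence the enlarged family is sparse.

By (R2), the visible fields $A_{\rm vis}^\theta$ and
\[
G=\sum_{\theta\in\{0,1\}}\ \sum_{m\in\mathcal M^\theta}\omega_{\theta,m}A_m^\theta
\]
are tame. We replace
\begin{equation}\label{eq:update}
R\ \text{ by }\ R+\mu^{k-1}G,\qquad Z^\theta\ \text{ by }\ Z^\theta+\mu^{k-1}G-\mu^kA^\theta_{\rm vis}.
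\end{equation}

\noindent\emph{Step 4: new maps.}
Fix $\theta$ and $(\zeta,x)$. We work on the space of the variables $(u,\omega)$, old and new. Write $\partial_\nu^*=\nu-\partial_\nu$. For each $m\in\mathcal M^\theta$ not located at the root, choose a variable $u_{i(m)}$ which occurs in $m$ and is attached to the vertex of $m$. Let $\phi_m$ be the word obtained from $m$ by lowering the Hermite degree of $u_{i(m)}$ by one. Then $\partial^*_{u_{i(m)}}\phi_m=m$.

Let $\chi$ be smooth, compactly supported, and equal to $1$ near the cube where all entries lie in $[-2\lambda,2\lambda]$. Summing over the heads just considered, define the vector field
\[
V=\sum_m\Big[\partial^*_{u_{i(m)}}(\chi\phi_m)\,\partial_{\omega_{\theta,m}}-\partial^*_{\omega_{\theta,m}}(\chi\phi_m)\,\partial_{u_{i(m)}}\Big].
\]
The operators $\partial_\nu^*$ commute, so the components of $V$ satisfy $\sum_\nu\partial_\nu^*V_\nu=0$. This says that the product of $V$ and the Gaussian density has zero divergence. Since $V$ is smooth with compact support, its flow is complete and preserves the standard Gaussian law.

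Let $\Phi$ be this flow at time $\mu$, followed by the translations $\omega_{\theta,m}\mapsto\omega_{\theta,m}+\mu m$ for the heads $m\in\mathcal M^\theta$ located at the root. The new map is $\Phi(u^\theta,y^\theta,\omega^{\rm new})$. It leaves the old entries of $y^\theta$ unchanged.

The translation vector does not depend on the translated coordinates. Under the Gaussian law, its mean Euclidean norm is $\lesssim\mu$, because the root carries $\lesssim1$ variables. So $\Phi$ changes the Gaussian law by $\lesssim\mu$ in total variation, and (S1) is preserved.

On the cube, $V$ coincides with
\[
V_0=\sum_m\big[m\,\partial_{\omega_{\theta,m}}-\omega_{\theta,m}\phi_m\,\partial_{u_{i(m)}}\big].
\]
The component of $V_0$ along a variable attached to $s$ involves only the heads located at $s$. It therefore belongs to $\cP_s$, and the components form a tame family. The same is true of the iterates $V_0^l\nu$ for each fixed $l$.

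Suppose that all variables lie in $[-\lambda,\lambda]$. By (S2), the flow starts with entries bounded by $\lambda+o(1)$. Each entry moves at speed $\lesssim1$ while in the cube, so the flow stays there up to time $\mu$. By Taylor's formula, its entry $\nu$ at time $\mu$ equals $\sum_{l<M}\mu^lV_0^l\nu/l!$, evaluated at the starting point, up to an error $\lesssim\mu^M$. Substituting the old polynomials $(\hat u^\theta,\hat y^\theta)$ gives (S2). The old $\hat y^\theta_j$ are unchanged, and for the new indices
\begin{equation}\label{eq:newm}
m_j^\theta=m\quad\text{if }j=(\theta,m),\qquad m_j^\theta=0\quad\text{if }j=(1-\theta,m).
\end{equation}

\noindent\emph{Step 5: the new error.}
In \eqref{eq:update}, $Z^\theta$ changes by $O_*(\mu^{k-1})$, so $N^\theta(Z^\theta(v,\omega))$ changes by $O_*(\mu^{k+1})$. By (R3), the new error is
\begin{align*}
&\mu^k(A^\theta-A_{\rm vis}^\theta)+\mu^{k-1}\big[G(v,\omega)-G(x,\hat y^\theta)\big]+O_*(\mu^{k+1})\\
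&\qquad=\mu^k\Big[\sum_{m\in\mathcal M^\theta}mA_m^\theta+\sum_i\kappa u_i\,\partial_{x_i}G-\sum_jm_j^\theta\,\partial_{\omega_j}G\Big]+O_*(\mu^{k+1}).
\end{align*}
By \eqref{eq:newm}, the terms with a new index $j$ cancel the first sum. The new leading term is thus the tame field
\[
A^\theta_{\rm new}=\sum_i\kappa u_i\,\partial_{x_i}G-\sum_{j\ \rm old}m_j^\theta\,\partial_{\omega_j}G .
\]
If $\ell=0$, then $G$ contains only new variables, and $A^\theta_{\rm new}=0$.

Let $\ell\ge1$. Every monomial of $G$ has the form $\omega_{\theta',m}\tau$, where $\tau$ is a tail of degree at most $\ell$. A term of $A^\theta_{\rm new}$ is obtained by replacing one factor $\nu$ of $\tau$ by $\kappa u_i$ (if $\nu=x_i$) or by $m_j^\theta$ (if $\nu=\omega_j$). Let $s'$ be the vertex of $\nu$. The inserted factor is zero or a head located at $s'$, and all the other factors are visible. So a nonzero term is a multiple of a nonvisible word whose head is located at $s'$. The variable $\omega_{\theta',m}$ lies above $s'$. Hence the tail of this word divides $\tau/\nu$, and has degree at most $\ell-1$. This proves (S3) at order $(k,\ell-1)$.

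Finally, suppose that $N_t^{0,0}=N_t^{1,0}=0$. The formulas above show by induction that $E_t^\theta$, $A_t^\theta$, $G_t$, $Z_t^\theta$ and $R_t$ vanish at every step.
\end{proof}

\subsection{Proof that two priors cannot be distinguished}

We use the following standard bounds on the total variation distance, which follow from Pinsker's inequality:
\begin{equation}\label{eq:TV}
\begin{aligned}
\TV\big(\mathcal N(y,\mathrm{Id}),\mathcal N(y',\mathrm{Id})\big)&\le|y-y'|,\\
\TV\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)&\le C\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\mathrm{Id}\|_{\rm HS}.
\end{aligned}
\end{equation}

\begin{lemm}\label{lem:eig}
For large $n$ and every $H\in\cH$, the eigenvalues of the covariance matrix of $\PP_H^n$ are at least $C^{-1}n^{-5}$. Consequently, adding independent $\mathcal N(0,n^{-6})$ errors to the observations changes their law by $O(n^{-1/2})$ in total variation.
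\end{lemm}

\begin{proof}
Let $(c_l)_{1\le l\le n}$ be a unit vector. Choose $k$ with $|c_k|\ge n^{-1/2}$ and $j$ with $n^2\le2^j<2n^2$. By \eqref{eq:W2}, there is an index $i$ of level $j$ such that $|e_i(t_k,H(t_k))|\ge C^{-1}n^{-2}$, while $e_i(t_l,z)=O(n^{-10})$ for all $l\ne k$, including $l=0$. The coefficient of $w_i$ in $\sum_lc_lX(t_l)$ is then at least $C^{-1}n^{-5/2}$ in absolute value. The second claim follows from \eqref{eq:TV}.
\end{proof}

We next fix a linear rule $f\mapsto\tilde f$ for interpolating a function given on the grid. Let $t^\circ$ be a grid point nearest to $t^*$. On each cell $[t_k,t_{k+1}]$, the function $\tilde f$ passes from $f(t_k)$ to $f(t_{k+1})$ by a smooth step of fixed shape, placed in the third of the cell farthest from $t^\circ$. Then $\tilde f$ is smooth and equals $f(t^\circ)$ near $t^*$.

Suppose that $f(0)=0$ and $|f(t)-f(s)|\le A|t-s|^{z_0}$ on the grid, where $0<z_0<1$. Then $\tilde f$ satisfies the same bound on $[0,1]$ with constant $CA$, and $|\tilde f^{(l)}|\le CAn^{l-z_0}$ for $l\ge1$. Treating distances above and below $1/n$ separately, we get
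\begin{equation}\label{eq:interp}
\|\tilde f\|_\eta\le CA\,n^{(\eta-z_0)_+}.
\end{equation}

Call $b\in\cH$ \emph{admissible} if it takes values in $(H_-,H_+)$, satisfies $\|b\|_\eta<C_0$, and is constant near $t^*$.

\begin{lemm}\label{lem:priors}
Let $b$ be admissible, $z_0=b(t^*)$ and $\beta>2(\eta-z_0)_+$. For large $n$ there are random admissible functions $H^0,H^1$ such that:
\begin{itemize}
\item[(a)] $\|H^\theta-b\|_\eta$ is bounded by a deterministic sequence tending to $0$;
\item[(b)] every possible value of $H^0(t^*)$ differs from every possible value of $H^1(t^*)$ by more than $2n^{-\beta}$;
\item[(c)] the mixtures satisfy $\TV(\E\,\PP^n_{H^0},\E\,\PP^n_{H^1})\to0$.
\end{itemize}
\end{lemm}

\begin{proof}
\emph{Step 1: scales and wavelets.}
Choose $c>0$ with $2(\eta-z_0)_++7c<\beta$, and put
\[
\mu=n^{-c},\qquad\alpha=\mu^2n^{-(\eta-z_0)_+},\qquad\epsilon=\alpha\mu^4,\qquad h=\epsilon^{1/z_0},\qquad J=[t^\circ-h,t^\circ+h].
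\]
For large $n$, $J\subset(0,1)$ and $b=z_0$ on $J$. Let $T$ consist of the grid points of $J$ and the two endpoints of $J$, with $\dist(s,t)=|t-s|^{z_0}/\epsilon$.

By the rapid decrease of $\Psi$ and a diagonal argument, there is $\lambda$ with $\log n\le\lambda\lesssim1$ such that, for each $q$,
\begin{equation}\label{eq:tail}
\sup_{x\in\R,\ z\in[H_-,H_+]}\ \sum_{k:\,|x-k|\ge\lambda-1}|\partial_z^q\Psi(x-k,z)|=O(n^{-A})\quad\text{for every }A>0.
\end{equation}
For $i=(j,k)$ define
\[
S_i=\{t:|2^jt-k|<\lambda\},\qquad e_i^q(t)=\frac1{q!}\,\partial_z^qe_i(t,z_0)\,\min\big(1,(\lambda-|2^jt-k|)_+\big).
\]
The functions $e_i^q$ vanish outside $S_i$ and still satisfy the bounds \eqref{eq:W1}.

We consider only the levels $|j|\le C_1\log n$, where $C_1$ is a large constant. Among these indices, let $I$ be the set of those for which $S_i$ is contained in $J$ and meets $T$. Let $I'$ be the set of those for which $S_i$ contains an endpoint of $J$. For the remaining ones, $S_i$ does not meet $T$. Each point belongs to $O(\lambda\log n)$ of the intervals $S_i$, so $|I'|\lesssim1$. Note also that $2^{-j}\le h$ for $i\in I$.

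Apply \eqref{eq:W2} at a level with $2\lambda/h\le2^j<4\lambda/h$. This gives an index $i_0\in I$ with
\begin{equation}\label{eq:bump}
|e_{i_0}^0(t^\circ)|\ge C^{-1}\epsilon/\lambda .
\end{equation}
Let $\mathbf 1_{i_0}$ be the corresponding coordinate vector.

Arrange $T$ as a balanced binary search tree, and add a root above it. The depth is $O(\log n)$. In such a tree, the last common ancestor of two points lies between them. Hence, for $i\in I$, the element of $S_i\cap T$ of least depth is an ancestor of all the others. Attach $i$ to that vertex, as in the usual interval tree. Then $e_i^q(t)\ne0$ implies that $i$ is attached to a vertex $s\preceq t$. Each path carries $O(\lambda\log^2n)$ indices, so this arrangement is sparse.

\medskip\noindent\emph{Step 2: the observations as polynomials.}
Let $B^{\rm out}$ be the series \eqref{eq:wav} with the indices of $I$ removed. Put
\begin{gather*}
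d_q=\frac1{q!}\partial_z^qB^{\rm out}(t^\circ,z_0),\qquad
F_{q,t}[w]=\frac1\epsilon\sum_{i\in I}w_ie_i^q(t),\\
F'_{q,t}=\frac1\epsilon\sum_{i\in I'}w_i\big(e_i^q(t)-e_i^q(t^\circ)\big).
\end{gather*}
Attach the indices of $I'$ to the root. Then $F_q[w]$ and $F_q'$ are tame fields in the variables $w_i$. This follows from \eqref{eq:W1}, since $2^{-jz_0}\min(1,2^j|t-s|)\le|t-s|^{z_0}$, there are $O(\log n)$ levels, and $2^{-jz_0}\le\epsilon$ for $i\in I$.

Fix $q_0\ge2$ with $cq_0\ge5$. With probability tending to one, the following hold for all grid points $t$ and all real $|f|\le\mu$:
\begin{align}
B(t,b(t))&=B^{\rm out}(t,b(t))+O(n^{-4})&&\text{if }t\notin J,\label{eq:out}\\
B(t,z_0+f)&=\sum_{q=0}^{q_0}\big(d_q+\epsilon F'_{q,t}+\epsilon F_{q,t}[w]\big)f^q+O(n^{-4})&&\text{if }t\in J.\label{eq:in}
\end{align}
Indeed, the error in \eqref{eq:out} and the error in each Taylor coefficient in \eqref{eq:in} have $L^2$ norm $O(n^{-6})$. For the levels $|j|\le C_1\log n$ this follows from \eqref{eq:tail}, which also covers the terms $e_i(0,z)$ with $i\in I$. For the other levels it follows from \eqref{eq:W1}, if $C_1$ is large. Moreover $\E\sup_z|\partial_z^{q_0+1}B(t,z)|^2\le C$, by \eqref{eq:incr} and the Sobolev inequality on $[H_-,H_+]$. So, with probability tending to one, the Taylor remainder is at most $n\mu^{q_0+1}$ on the whole grid. Markov's inequality and a union bound give the claim.

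Write $d=d_1$. The variables $d_q$ are centered Gaussian with bounded variances. Since $2^{-j}\le h\to0$ on $I$, the variance of $d$ tends to $\var\partial_zB(t^*,z_0)$, which is positive by \eqref{eq:field}.

\medskip\noindent\emph{Step 3: a change of variables.}
Let $g=(g_i)_{i\in I}$ be standard Gaussian and independent of $w$. For $i\in I$ put
\[
\kappa=(1+\alpha^2d^2)^{-1/2},\qquad\bar w_i=w_i+\alpha d\,g_i,\qquad u_i=\kappa(g_i-\alpha d\,w_i),\qquad x_i=\mu\kappa^2\alpha d\,\bar w_i .
\]
Let $\zeta$ be the list of $\kappa$, $d$, $1/d$, $d_2,\dots,d_{q_0}$ and $(w_i)_{i\in I'}$, regarded as separate variables. Then $\zeta$ and $x$ are functions of
\[
\mathcal D=\big((w_i)_{i\notin I},(\bar w_i)_{i\in I}\big).
\]
The variable $d$ depends only on $(w_i)_{i\notin I}$, and $(\kappa\bar w_i,u_i)$ is a rotation of $(w_i,g_i)$. So $u$ is standard Gaussian conditionally on $\mathcal D$. Direct computation gives
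\begin{equation}\label{eq:change}
\mu g_i=x_i+\mu\kappa u_i=v_i,\qquad w_i=\frac{x_i}{\mu\alpha d}-\kappa\alpha d\,u_i .
\end{equation}

For $\theta\in\{0,1\}$ define
\[
w^\theta=w-\theta\alpha\mu^{-1}d\,\mathbf 1_{i_0},\qquad U^\theta=F_0[g+\theta\mu^{-1}\mathbf 1_{i_0}].
\]
Then $F_0[w^\theta]+\alpha d\,U^\theta=F_0[\bar w]$. In the sum in \eqref{eq:in}, replace $w$ by $w^\theta$ and take $f=\alpha\epsilon(U^\theta+Z)$. The sum becomes
\begin{equation}\label{eq:form}
d_0+\epsilon F_0'+\epsilon F_0[\bar w]+\alpha\epsilon d\,\big(Z+N^\theta(Z)\big),
\end{equation}
where
\begin{align*}
N^\theta(Z)={}&\frac\epsilon d\big(F_1'+F_1[w^\theta]\big)(U^\theta+Z)\\
&+\frac1d\sum_{q=2}^{q_0}(\alpha\epsilon)^{q-1}\big(d_q+\epsilon F_q'+\epsilon F_q[w^\theta]\big)(U^\theta+Z)^q .
\end{align*}
By \eqref{eq:change}, $\mu U^\theta$ and $\mu\alpha F_q[w^\theta]$ are tame fields in $(\zeta,x,u)$. We have $\epsilon/(\mu^2\alpha)=\mu^2$, and $(\alpha\epsilon)^{q-1}\mu^{-q}\le\mu^2$ for $q\ge2$. So all the coefficients of $N^\theta$ are $O_*(\mu^2)$. The constant coefficient vanishes at the endpoints of $J$, because $U^\theta$ does. Apply Lemma~\ref{lem:coupling} with $M=q_0$, and let $\omega$ be standard Gaussian and independent of $(w,g)$.

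\medskip\noindent\emph{Step 4: the priors.}
When all entries of $(g,\omega)$ lie in $[-\lambda,\lambda]$, set
\[
f^\theta(t)=\alpha\epsilon\big(U_t^\theta+Z_t^\theta(\mu g,\omega)\big),\qquad t\in T .
\]
Otherwise use the same formula with $(g,\omega)=0$. Set $f^\theta=0$ at the grid points outside $J$, and let $H^\theta=b+\widetilde{f^\theta}$. The polynomials $Z_t^\theta$ have deterministic coefficients. Thus $H^\theta$ is a function of $(g,\omega)$ alone, and it is independent of $w$.

By tameness, $|f^\theta|\lesssim\alpha\epsilon/\mu$ and $|f^\theta(t)-f^\theta(s)|\lesssim\alpha\mu^{-1}|t-s|^{z_0}$ on $T$. Since $f^\theta$ vanishes at the endpoints of $J$, these bounds hold on the whole grid. In particular $|f^\theta|\le\mu$ for large $n$. By \eqref{eq:interp}, $\|H^\theta-b\|_\eta\lesssim\mu$. This proves (a), and shows that $H^\theta$ is admissible. Next,
\[
H^\theta(t^*)-z_0-\theta\alpha\mu^{-1}e_{i_0}^0(t^\circ)\lesssim\alpha\epsilon .
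\]
By \eqref{eq:bump}, the two sets of possible values are at distance at least
\[
n^{-o(1)}\alpha\epsilon/\mu=n^{-2(\eta-z_0)_+-7c-o(1)}.
\]
This proves (b).

\medskip\noindent\emph{Step 5: total variation.}
Let $X^\theta$ be the vector of observations built from the coefficients $w^\theta$ and the function $H^\theta$. The sequence $w^\theta$ is independent of $H^\theta$. Since $d$ does not depend on $w_{i_0}$, the law of $w^\theta$ is within $\alpha\mu^{-1}\E|d|=o(1)$ of that of $w$. Hence the law of $X^\theta$ is within $o(1)$ of $\E\,\PP^n_{H^\theta}$. For the same reason, \eqref{eq:out} and \eqref{eq:in} hold for $w^\theta$ with probability tending to one.

The vectors $g,u,\omega,\kappa\bar w$ have $O(n^2)$ standard normal entries, and $|x_i|\le|\kappa\bar w_i|$. The variables $d_q$ and $1/d$ are tight. So, with probability tending to one, all entries of $\zeta,x,u,g,\omega$ lie in $[-\lambda,\lambda]$. By \eqref{eq:out}--\eqref{eq:form} and Lemma~\ref{lem:coupling} (b), with probability tending to one,
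\begin{equation}\label{eq:close}
\max_k\big|X_k^\theta-\Theta_{t_k}(\mathcal D,y^\theta)\big|=O(n^{-4}),
\end{equation}
where
\[
\Theta_t(\mathcal D,y)=
\begin{cases}
B^{\rm out}(t,b(t))&\text{if }t\notin J,\\
d_0+\epsilon F'_{0,t}+\epsilon F_{0,t}[\bar w]+\alpha\epsilon d\,R_t(x,y)&\text{if }t\in J.
\end{cases}
\]
The map $\Theta$ does not depend on $\theta$. By Lemma~\ref{lem:coupling} (a), applied conditionally on $\mathcal D$, the laws of $(\mathcal D,y^0)$ and $(\mathcal D,y^1)$ are at total variation distance $o(1)$.

Now add independent $\mathcal N(0,n^{-6})$ errors to all coordinates. By \eqref{eq:close} and \eqref{eq:TV}, the noisy versions of $X^\theta$ and of $\Theta(\mathcal D,y^\theta)$ are at distance $o(1)+O(n^{3}n^{1/2}n^{-4})=o(1)$. So the two noisy mixtures are at distance $o(1)$. By Lemma~\ref{lem:eig}, the added errors change each mixture by $o(1)$. This proves (c).
\end{proof}

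\subsection{Proof of the lower bounds}

Let $b$ and $\beta$ be as in Lemma~\ref{lem:priors}. We use the classical reduction to a test between two mixtures \cite[Section 2.7.4]{Tsy}. By (b), an estimator $T_n$ cannot be within $n^{-\beta}$ both of a value of $H^0(t^*)$ and of a value of $H^1(t^*)$. By (c), uniformly in $T_n$,
\begin{equation}\label{eq:lecam}
\sum_{\theta=0}^1\E\,\PP^n_{H^\theta}\big(|T_n-H^\theta(t^*)|>n^{-\beta}\big)\ge1-o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th2} ii)]
If $\beta>2(\eta-H_+)_+$, apply \eqref{eq:lecam} with a constant $b<H_+$ close enough to $H_+$.

In the remaining case, $\beta>\eta/(2\eta+1)$ and $\eta>H_+$. Here the usual two-point argument suffices; for smooth $H$, compare \cite{SH}. Fix $z_0\in(H_-,H_+)$ and a smooth $\phi\ge0$ supported in $[-1,1]$ with $\phi(0)=1$. Put
\[
h=n^{-1/(2\eta+1)},\qquad\delta=3n^{-\beta},\qquad H^0=z_0,\qquad H^1(t)=z_0+\delta\phi\big((t-t^*)/h\big).
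\]
Since $\delta h^{-\eta}\to0$, both functions lie in $\cH$ for large $n$. It is enough to show that $\TV(\PP^n_{H^0},\PP^n_{H^1})\to0$.

Let $\Sigma$ be the covariance matrix of $\PP^n_{H^0}$. For a smooth $f$ with compact support in $(0,1)$, set
\[
[f]^2=\int_\R|\widehat f(\xi)|^2|\xi|^{2z_0+1}d\xi=C\int_0^\infty\|f(\cdot+l)-2f+f(\cdot-l)\|_{L^2(\R)}^2\,\frac{dl}{l^{2+2z_0}}.
\]
We have $2\pi f(t)=\int(e^{\mathrm it\xi}-1)\widehat f(\xi)\,d\xi$. The Cauchy--Schwarz inequality and \eqref{eq:field} then give $|\sum_kc_kf(t_k)|^2\le C[f]^2\,c^{\mathsf T}\Sigma c$ for every vector $c$. In other words,
\begin{equation}\label{eq:CM}
\big|\Sigma^{-1/2}(f(t_k))_k\big|\le C[f].
\end{equation}

Write $B(t,H^1(t))-B(t,z_0)=f_1(t)+f_2(t)$, where
\[
f_1(t)=B(t^*,H^1(t))-B(t^*,z_0),\qquad f_2(t)=\int_{z_0}^{H^1(t)}\big(\partial_zB(t,z)-\partial_zB(t^*,z)\big)dz .
\]
Both functions vanish for $|t-t^*|\ge h$. In $L^2(\Omega)$ we have $f_1(t)=O(\delta)$ and $f_1''(t)=O(\delta h^{-2})$. Hence $\E[f_1]^2\le C\delta^2h^{-2z_0}$, which tends to $0$ because $z_0<\eta$.

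By \eqref{eq:incr} and the bound $|H^1(t)-H^1(s)|\le C\delta(|t-s|/h)^{z_0}$, we have on the grid
\[
\|f_2(t)-f_2(s)\|_{L^2(\Omega)}\le C\delta|t-s|^{z_0}\log n .
\]
The interpolant $\tilde f_2$ satisfies the same bound everywhere. Its support has length $O(h)$, and $\|\tilde f_2''(t)\|_{L^2(\Omega)}\le C\delta n^{2-z_0}\log n$. Therefore
\[
\E[\tilde f_2]^2\le Ch\delta^2\log^2n\int_0^\infty\min(l^{2z_0},n^{4-2z_0}l^4)\,\frac{dl}{l^{2+2z_0}}\le Cnh\delta^2\log^2n\to0 .
\]

By \eqref{eq:CM}, under $H^1$ the vector $\Sigma^{-1/2}(X(t_k))_k$ equals $Y+Y'$, with $Y$ standard Gaussian and $\varepsilon_n^2=\E|Y'|^2\to0$. By Bessel's inequality, its covariance differs from the identity by at most $2\varepsilon_n+\varepsilon_n^2$ in Hilbert--Schmidt norm. We conclude by \eqref{eq:TV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2} iii)]
Let $\mathcal O_n$ be the set of $H$ in the interior of $\cH$, for the norm $\|\cdot\|_\eta$, such that
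\[
2(\eta-H(t^*))_+<\beta\qquad\text{and}\qquad\PP_H^n\big(|T_n-H(t^*)|>n^{-\beta}\big)>1/3 .
\]
For each large $n$, the map $H\mapsto\PP_H^n$ is continuous in total variation, by Lemma~\ref{lem:eig} and \eqref{eq:TV}. All the inequalities are strict, so $\mathcal O_n$ is open.

Let $b$ be admissible with $2(\eta-b(t^*))_+<\beta$. By \eqref{eq:lecam} and Lemma~\ref{lem:priors} (a), every ball centered at $b$ contains an admissible element of $\mathcal O_n$ for all large $n$. Starting from a constant close to $H_+$, we can therefore construct integers $n_1<n_2<\cdots$ and nested closed balls $\mathcal B_l\subset\mathcal O_{n_l}$, with admissible centers and positive radii tending to $0$. The H\"older space is complete, so these balls have a common point $H$. This function belongs to $\cH$ and to every $\mathcal O_{n_l}$.
\end{proof}

\end{document}
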